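# When is a replicator–mutator population an independent sample? Sharp rates via exchange of ancestors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a particle system with selection and mutation is commonly used as if it were an independent sample. We determine when this is legitimate for the killing-resampling discretization of the replicator–mutator equation, with a bounded potential, on the torus or on $\mathbb R^d$. We find the exact order of the relative entropy between $k$ of the $N$ particles and $k$ independent ones, for all $2\le k\le N$ and all time steps. On the torus, the entropy of the whole population is bounded uniformly in $N$ and in the step if and only if $d\le3$. On $\mathbb R^d$, the tails of the initial law produce a second transition. The main tools are an exact formula for the law of one particle given the others, obtained by exchanging two ancestors, and a revealment inequality on the graph of potential ancestors.

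**Keywords:** interacting particle systems, replicator–mutator equation, relative entropy, size of chaos

**MSC codes:** 65C35, 60K35, 60B10, 94A17

## 1 Introduction and main result

Particle filters, genetic algorithms and models of evolving populations all alternate random motion with the replacement of unfit individuals by copies of fitter ones. For many particles and a small time step, the basic such dynamics is described by the replicator–mutator equation
$$\partial_t\rho=\tfrac{\sigma^2}{2}\Delta\rho-(V-\rho(V))\rho .$$
We consider the discretization studied by Borghi [3], on the state space $E=\mathbb R^d$ or $E=\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

> **Algorithm 1.** Fix $\tau\in(0,1]$ and draw $X^1_0,\dots,X^N_0$ independently from $\rho_0$. At step $s=0,1,\dots$, independently for each $i$:
> 1. With probability $e^{-\tau V(X^i_s)}$ set $J=i$. Otherwise choose $J=j$ with probability proportional to $e^{-\tau V(X_s^j)}$.
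> 2. Set $X^i_{s+1}=X^J_s+\sigma\sqrt\tau\,\xi^i_s$, where $\xi_s^i$ is a standard Gaussian vector.

As $N\to\infty$, the empirical measure $\rho_s^N$ converges to $\rho_s$, where
$$\rho_{s+1}=\mathcal N(0,\sigma^2\tau I)*\frac{e^{-\tau V}\rho_s}{\rho_s(e^{-\tau V})}.$$

In [3] the particles are coupled with $N$ independent samples from $\rho_n$, at a bounded Wasserstein cost $O(N^{-1/d})$ for $d\ge3$, uniformly in $\tau$. The presence of the dimension in this coupling error is attributed there to resampling. However, two unrelated independent samples are also at distance $N^{-1/d}$, so the estimate does not show what resampling does to the sample. We therefore ask: *can any test distinguish $k$ particles produced by Algorithm 1 from $k$ independent ones, and does the answer depend on the dimension?*

### 1.1 Contribution

Let $P^k_n$ be the law of $(X^1_n,\dots,X_n^k)$, let $\mathcal H$ denote relative entropy, and let $d_{\rm TV}\in[0,1]$ be the total variation distance. Tile $E$ by unit lattice cubes $\square$ (the torus is a single cube) and put $N_\square=N\rho_0(\square)$. We call a cube *populated* if $N_\square\ge1$. The rate is
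$$\Lambda=\sum_{\square\text{ populated}}\lambda_\square,\qquad 
\lambda_\square=\begin{cases}1&\text{if } d\le3,\\ 1+\log\big(N_\square\wedge\tau^{-1}\big)&\text{if }d=4,\\ N_\square^{\frac{d-4}{d-2}}\wedge\tau^{-\frac{d-4}{2}}&\text{if }d\ge5.\end{cases}$$

**Assumption 1.1.** We have $\sigma>0$. The potential $V\ge0$ is bounded, measurable and not almost everywhere zero. The law $\rho_0$ has a positive density, and there are $A\ge1$ and $\theta\in(0,1)$ such that, for all $x,y$ and all large $N$,
$$\rho_0(x)\le Ae^{A|x-y|}\rho_0(y),\qquad \sum_{N_\square<1}N_\square^\theta\le A\,\#\{\square:N_\square\ge1\}.$$

**Theorem 1.2.** *Let Assumption 1.1 hold and let $0<t_0\le T$. There are $c,C,N_0>0$, depending only on $d,\sigma,V,\rho_0,t_0,T$, with the following property. For all $N\ge N_0$, $2\le k\le N$, $\tau\in(0,1]$ and $n\tau\in[t_0,T]$, setting $\delta=k^2\Lambda/N^2$,*
$$c\,\delta\le\mathcal H(P_n^k\mid\rho_n^{\otimes k})\le C\,\delta, \tag{1.1}$$
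$$\max\{c(1\wedge\delta),\,1-C/\delta\}\le d_{\rm TV}(P^k_n,\rho_n^{\otimes k})\le\sqrt{1-e^{-C\delta}}. \tag{1.2}$$

Thus the size of chaos is $N/\sqrt\Lambda$. The total variation distance tends to $0$ if and only if $k\sqrt\Lambda/N\to0$, and to $1$ if and only if $k\sqrt\Lambda/N\to\infty$.

The following initial laws satisfy Assumption 1.1 for all $a,q>0$. The table gives the order of $\Lambda$ when $\tau\le1/N$.

| | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $\mathbb T^d$, $\rho_0\asymp1$ | $1$ | $\log N$ | $N^{\frac{d-4}{d-2}}$ |
| $\mathbb R^d$, $\rho_0\asymp e^{-a\lvert x\rvert}$ | $(\log N)^d$ | $(\log N)^5$ | $N^{\frac{d-4}{d-2}}$ |
| $\mathbb R^d$, $\rho_0\asymp(1+\lvert x\rvert)^{-d-q}$ | $N^{\frac d{d+q}}$ | $N^{\frac 4{4+q}}$ | $N^{\frac d{d+q}\vee\frac{d-4}{d-2}}$ |

The last entry has an extra factor $\log N$ when $q=2d/(d-4)$.

On the torus with $d\le3$, the entire population has bounded entropy. By the entropy inequality $P(B)\log(1/P'(B))\le\mathcal H(P\mid P')+\log 2$, every property that holds with probability tending to one for $N$ independent samples then holds for the particles too.

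For $d\ge4$ this fails as soon as $\tau\to0$. For $d\ge5$, the size of chaos on the torus is $N$ for a fixed step, $N^{3/4+1/d}$ for the step $\tau=N^{-1/d}$ that balances the two errors in [3], and $N^{d/(2d-4)}$ for $\tau\le1/N$.

Here is the heuristic behind the critical dimension. Two particles have a common parent of age in $[u,u+du]$ with probability about $du/N$. Their pair density therefore contains a term $N^{-1}|x-y|^{2-d}$, which is locally square integrable only below dimension four. The difficulty is to show that pairs determine the entropy even for $k=N$, when a positive fraction of the particles have relatives in the sample.

We need no regularity of $V$. On the other hand, unbounded potentials and Gaussian tails, both allowed in [3], are not covered.

### 1.2 Related literature

Wasserstein estimates for such systems appear in [3] and, on the torus, in [11]. For discrete-time genetic models with regular mutation kernels, Del Moral and Miclo [6] prove entropy bounds of order $k/N$; see also [5, Chapter 8]. Their constants depend on the kernel and on the number of steps, hence on $\tau$. Expansions in $1/N$ of the law of a block of particles are developed in [7, 4]. The interaction graphs of Graham and Méléard [10] need no smoothing and give total variation bounds of order $k^2/N$, which cover $k=o(\sqrt N)$; see also [16]. We know of no earlier two-sided estimate that is uniform in $k$, $N$ and $\tau$.

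For diffusions interacting through the drift, Lacker [13] obtained the optimal entropy rate $k^2/N^2$; see [2] for a recent extension. For mean-field jump processes, Lim and Zhang [14] obtain $k/N$ when the jump kernel preserves absolute continuity, which copying a particle does not. Theorem 1.2 shows that for resampling the rate $k^2/N^2$ holds exactly when $\Lambda$ is bounded.

Several of our ingredients have precedents. Pair correlations caused by reproduction are described in [19]. Our graph is a variant of the ancestral selection graph [12], and the exchange of ancestors is related in spirit to the lookdown construction [8]. Lemma 2.4 combines the martingale inequalities of [18, 1] with the Efron–Stein argument [9] and the idea of revealment [15, 17]. The expansion in Section 4.2 follows the approach of [10, 7], and (4.5) is a form of the classical asymptotic variance [5, Chapter 9].

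## 2 Preliminary lemmas

The constants $c,C$, and those implied by $O$ and $\asymp$, have the dependence stated in Theorem 1.2. We take $N$ large and identify measures with their densities. Kernels act on functions to their right and on measures to their left.

Let $K_u(y,x)$ be the heat kernel of variance $\sigma^2u$, and put
$$G=e^{-\tau V},\qquad\beta=1-G,\qquad Q(y,x)=G(y)K_\tau(y,x).$$
Then $\rho_s\propto\rho_0Q^s$. Writing $X_s=(X_s^1,\dots,X_s^N)$, we have
$$\mathbb E[f(X^i_{s+1})\mid X_s]=Qf(X^i_s)+b^i_s\,\rho^N_s(Qf),\qquad b_s^i:=\frac{\beta(X_s^i)}{\rho_s^N(G)}\le C\tau. \tag{2.1}$$
The average of (2.1) over $i$ is $\rho_s^N(Qf)/\rho_s^N(G)$.

The final step $n$ is fixed. For $0\le s<n$ let
$$u_s=(n-s)\tau,\qquad Q_s=Q^{n-s},\qquad \bar Q_s(y,x)=Q_s(y,x)-Q_s1(y)\,\rho_n(x).$$
Note that $\rho_s\bar Q_s=0$.

### 2.1 Useful bounds

For $m\tau,u\le2T$, $s\le n$ and $x\in\square$, Assumption 1.1 gives
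$$cK_{m\tau}\le Q^m\le K_{m\tau},\qquad K_u\le Cu^{-d/2},\qquad\rho_0K_u(x)\asymp\rho_s(x)\asymp\rho_0(x)\asymp\rho_0(\square). \tag{2.2}$$

Set $p=1+\min\{1/d,1-\theta\}$. For a populated cube let $\ell_\square=N_\square^{-2/((d\vee3)-2)}$. For the other cubes let $\ell_\square=\infty$ and $\lambda_\square=N_\square^{2-p}$. Then
$$1\le\Lambda\le CN,\qquad\sum_{\text{all }\square}\lambda_\square\le C\Lambda. \tag{2.3}$$
In sums, $u$ and $v$ range over $\{\tau,2\tau,\dots,n\tau\}$.

**Lemma 2.1.** *For every cube,*
$$\sum_u\sum_{v\ge\ell_\square}\tau^2(u+v)^{-d/2}\le C\lambda_\square,\qquad N_\square^{2-p}\Big(\sum_{u<\ell_\square}\tau u^{-\frac{d(p-1)}{2p}}\Big)^p\le C\lambda_\square. \tag{2.4}$$
*For every populated cube,*
$$\sum_{v\ge\ell_\square}\tau v^{-d/2}\le CN_\square,\qquad\sum_{v\ge\ell_\square}\tau v^{1-d/2}\ge c\lambda_\square-C. \tag{2.5}$$

*Proof.* Since $d(p-1)/(2p)<1$, the case of an unpopulated cube is immediate.

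For a populated cube, $\lambda_\square\asymp\int_{\ell_\square\vee\tau}^2w^{1-d/2}dw$. Comparing sums with integrals gives (2.5). It also gives the first bound in (2.4), after grouping the terms by $w=u+v$.

The second sum in (2.4) is empty unless $\tau<\ell_\square$. In that case the left side is at most $CN_\square^{2-p}\ell_\square^{\,p-d(p-1)/2}\le CN_\square\ell_\square\le C\lambda_\square$. ∎

We shall bound entropies using the even convex function
$$\Psi(z)=\int_0^{|z|}(t\wedge t^{p-1})\,dt .$$
It satisfies $\Psi(z)\le z^2\wedge|z|^p$ and $\Psi(az)\le a^2\Psi(z)$ for $a\ge1$. Hence $\Psi(z+z')\le2\Psi(z)+2\Psi(z')$. Moreover,
$$(1+z)\log(1+z)-z\le C\Psi(z)\qquad(z\ge-1). \tag{2.6}$$

**Lemma 2.2.** *Let $w\ge0$ be a random variable and let $\nu_0,\dots,\nu_{n-1}$ be random probability measures with $\mathbb E[w\nu_s]\le C\rho_0$. Then, for $x\in\square$,*
$$\rho_0(x)\,\mathbb E\Big[w\,\Psi\Big(\frac1{N\rho_0(x)}\sum_s\tau\,\nu_sK_{u_s}(x)\Big)\Big]\le\frac{C\lambda_\square}{N^2}.$$

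*Proof.* By (2.2), the variables $z_s=\nu_sK_{u_s}(x)$ satisfy $0\le z_s\le Cu_s^{-d/2}$ and $\mathbb E[wz_s]\le C\rho_0(x)$. Therefore
$$\mathbb E[wz_sz_{s'}]\le C\rho_0(x)(u_s+u_{s'})^{-d/2},\qquad\mathbb E[wz_s^p]\le C\rho_0(x)u_s^{-d(p-1)/2}.$$
For the sum over $u_s\ge\ell_\square$, use $\Psi(z)\le z^2$ and expand the square. For the sum over $u_s<\ell_\square$, use $\Psi(z)\le|z|^p$ and Minkowski's inequality in $L^p(w\,d\mathbb P)$. Then apply (2.4). ∎

### 2.2 The graph of potential ancestors

We realize selection by rejection sampling. At each step, label $i$ makes trial $0$ on itself and trials $1,2,\dots$ on independent uniform labels. A trial on $j$ fails with probability $\beta(X^j_s)$. Label $i$ stops at its first success and copies that particle. This reproduces Algorithm 1.

Let $\bar\beta=1-e^{-\tau\sup V}$. We draw in advance an integer $R$ with $\mathbb P(R\ge a)=\bar\beta^{\,a}$, one for each label and step. A trial numbered $a<R$, made on a particle at $x$, fails if an independent uniform variable is below $\beta(x)/\bar\beta$. Trial $R$, if reached, succeeds. This gives the required failure probabilities.

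Let $\omega_i$ be the block of all variables used by label $i$, including $X_0^i$ and its Gaussian increments. The blocks are independent. Draw arrows from the vertex $(i,s+1)$ to $(j,s)$ for the targets $j$ of trials $0,\dots,R$ at step $s$, whether or not these trials are performed. Call this graph $\Gamma$.

Let $M_i$ be the number of directed paths from $(i,n)$ to level $0$, and let $\mathcal B_i$ be the set of labels they visit. Put
$$\mathcal C_j=\{i:j\in\mathcal B_i\},\qquad\mathcal D_j=\bigcup_{i\in\mathcal C_j}\mathcal B_i .$$
Then $|\mathcal B_i|\le M_i$ and $j\in\mathcal C_j\subset\mathcal D_j$. If $(Y_i)$ is a nonnegative family that is equivariant under relabelling, symmetry gives
$$\mathbb E\sum_{j\in\mathcal B_1}Y_j=\mathbb E\big[|\mathcal C_1|Y_1\big],\qquad\mathbb E\sum_{i\in\mathcal C_1}Y_i=\mathbb E\big[|\mathcal B_1|Y_1\big]. \tag{2.7}$$

**Lemma 2.3.** *For $s\le n$ we have $\mathrm{Law}(X^i_s\mid\Gamma)\le CM_i\rho_0$. Each moment of $M_i$, $\sum_{j\in\mathcal B_i}|\mathcal C_j|$ and $\sum_{l\in\mathcal D_j}M_l$ is bounded uniformly in $N$ and $\tau$.*

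*Proof.* The position $X^i_s$ is an initial position plus the Gaussian increments along one of at most $M_i$ paths. Given $\Gamma$, each candidate has law $\rho_0K_{s\tau}\le C\rho_0$. This proves the first claim.

For each integer $a\ge1$ we have $\mathbb ER^a\le C_a\tau$. If $Z$ paths from $(i,n)$ reach level $s+1$, each continues in $1+R$ ways. By Jensen's inequality, the conditional $a$-th moment of the new number of paths is at most $Z^a\,\mathbb E(1+R)^a\le Z^a(1+C_a\tau)$. Hence $\mathbb EM_i^a\le e^{C_aT}$.

The same argument applies to paths traced upwards from $(j,0)$, and bounds the moments of $|\mathcal C_j|$. Indeed, apart from trial $0$, the number of arrows entering a vertex is conditionally binomial with parameters $\sum_iR_i$ and $1/N$. Its $a$-th factorial moment is at most $\mathbb ER^a$.

Finally,
$$\Big(\sum_{i\in\mathcal C_j}Y_i\Big)^a\le|\mathcal C_j|^{2a-1}+\sum_{i\in\mathcal C_j}Y_i^{2a},$$
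and likewise for $\mathcal B_i$. By (2.7), summing over either set preserves boundedness of all moments. ∎

### 2.3 Stability under resampling of the noise

Write $F^{(j)}$ for the value of a random variable $F$ after $\omega_j$ is replaced by an independent copy. This replacement leaves $\mathcal C_j$ unchanged, because a path does not use $\omega_j$ before it first reaches label $j$. Labels outside $\mathcal C_j$ keep their trajectories and all their trials.

Given a set $I$ of labels, reveal blocks one at a time. Always choose the smallest unrevealed label that can be reached from $I\times\{n\}$ along revealed arrows. This exploration reveals exactly $\mathcal B_I=\bigcup_{i\in I}\mathcal B_i$. The resulting $\sigma$-field $\mathcal A_I$ determines the trajectories of the labels in $I$. At every stage, the unrevealed blocks are conditionally independent with their original law.

**Lemma 2.4.** *Let $\Phi=\Psi$, or $\Phi(z)=|z|^r$ with $1<r\le2$. For bounded $F$,*
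$$\mathbb E\,\Phi\big(\mathbb E[F\mid\mathcal A_I]-\mathbb EF\big)\le2\,\mathbb E\sum_{j\in\mathcal B_I}\Phi(F-F^{(j)}).$$

*Proof.* The derivative $\Phi'$ is odd and increasing, and it is concave on $[0,\infty)$. Hence $|\Phi'(z+t)-\Phi'(z)|\le2\Phi'(|t|)$, and so
$$\Phi(z+t)\le\Phi(z)+\Phi'(z)t+2\Phi(t).$$
Apply this to the martingale of conditional expectations of $F$ along the exploration. When label $j$ is revealed, the increment equals the conditional expectation of $F-F^{(j)}$ given the enlarged $\sigma$-field. Jensen's inequality completes the proof. ∎

**Lemma 2.5.** *Let $s\le n$ and let $f$ be bounded.*

(a) *If $\alpha:E^N\to\mathbb R$ changes by at most $\varepsilon$ when one coordinate changes, then $|\mathrm{Cov}(\alpha(X_s),f(X^i_s))|\le C\varepsilon\rho_0(|f|)$.*

(b) *$|P^1_s-\rho_s|\le C\rho_0/N$.*

(c) *$\mathbb E|\rho^N_s(f)-\rho_s(f)|^4\le C\|f\|_\infty^4/N^2$.*

*Proof.* (a) Resample all blocks in $\mathcal B_i$. The new configuration $X^*_s$ has the law of $X_s$ and is independent of $\mathcal A_{\{i\}}$. It differs from $X_s$ in at most $\sum_{j\in\mathcal B_i}|\mathcal C_j|$ coordinates. The covariance equals $\mathbb E[(\alpha(X_s)-\alpha(X_s^*))f(X^i_s)]$, so the claim follows by conditioning on $\Gamma$ and using Lemma 2.3.

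(b) Apply (a) to $\alpha=1/\rho^N_s(G)$, with $\varepsilon=C\tau/N$. By (2.1),
$$P^1_{s+1}=(c_sP^1_s+\varepsilon_s)Q,\qquad1\le c_s\le e^{\tau\sup V},\quad|\varepsilon_s|\le C\tau\rho_0/N .$$
Iterating, $P_s^1$ is a constant multiple of $\rho_s$ plus $O(\rho_0/N)$. Comparing total masses shows that the constant is $1+O(1/N)$.

(c) Reveal $\omega_1,\dots,\omega_N$ in order. The $j$-th martingale increment of $\rho_s^N(f)$ has $L^4$ norm at most that of $2\|f\|_\infty|\mathcal C_j|/N$. Apply Burkholder's inequality and (b). ∎

## 3 Conditional law and upper bound

### 3.1 Exchange of ancestors

We say that $l$ *calls* $j$ at step $s$ if $l$ performs a trial on $j$ other than trial $0$, whatever its outcome. Define
$$\chi^i_s=\mathbf 1\{\text{no }l\ne i\text{ calls }i\text{ at steps }s+1,\dots,n-1\},$$
$$a^{ij}_s=\mathbf 1\{j\neq i,\text{ and no }l\le j\text{ with }l\ne i\text{ calls }j\text{ at step }s\},$$
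and
$$\gamma^i_s=\chi^i_sb^i_s\in[0,C\tau],\qquad\mu^i_s=\frac1N\sum_j(1+a^{ij}_s)\delta_{X^j_s},\qquad\Xi^i=\sum_{s=0}^{n-1}\gamma^i_s\,\mu^i_s\bar Q_s .$$

**Proposition 3.1.** *Given $X^{-i}_n=(X^l_n)_{l\ne i}$, the particle $X^i_n$ has density*
$$\rho_n(x)+\mathbb E[\Xi^i(x)\mid X^{-i}_n].$$

*Proof.* Let $f$ be bounded with $\rho_n(f)=0$, and put $f_s=Q^{n-s}f$. Let $F$ be a bounded function of $X_n^{-i}$, and define
$$I_s=\mathbb E[f_s(X^i_s)\chi^i_{s-1}F],\qquad 0\le s\le n.$$
On the event $\chi^i_{s-1}=1$, no other label inspects particle $i$ from step $s$ on. Hence the conditional expectation of $\chi^i_{s-1}F$, given the past before step $s$, is a function $F_s(X^{-i}_s)$ of the other particles alone. In particular, $I_0=\rho_0(f_0)\,\mathbb EF_0=0$. Also $I_n=\mathbb E[f(X^i_n)F]$.

Given $X_s$, the labels act independently. So (2.1) yields
$$I_{s+1}-I_s=\mathbb E[b^i_s\rho^N_s(f_s)F_{s+1}]+\sum_{j\ne i}\mathbb E[f_s(X^i_s)\mathbf 1_{A_j}F_{s+1}], \tag{3.1}$$
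where $A_j$ is the event that $j$ is the smallest label other than $i$ that calls $i$ at step $s$.

Fix $j$ and condition on $X_s$. The probability that $j$ reaches trial $a\ge1$ and aims it at $i$ is $\beta(X^j_s)\rho^N_s(\beta)^{a-1}/N$. These probabilities sum to $b^j_s/N$. Decompose according to the last call of $j$ to $i$. We find that the law of $X^j_{s+1}$, restricted to the event that $j$ calls $i$, is $b^j_s/N$ times the law of the output of a list of trials *started at $i$*, restricted to the event that the list does not return to $i$.

Now interchange $X^i_s$ and $X^j_s$, which preserves the law of $X_s$. At the same time, interchange $i$ and $j$ as targets of trials. This has the following effects.

- The outputs of all labels other than $i$, and hence $F_{s+1}$, are unchanged.
- The list of label $j$ now starts at $j$, as in the original dynamics.
- The restrictions on the calls become $a^{ij}_s=1$.
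- The factor $f_s(X^i_s)b^j_s$ becomes $f_s(X^j_s)b^i_s$.

Thus
$$\mathbb E[f_s(X^i_s)\mathbf 1_{A_j}F_{s+1}]=\frac1N\mathbb E[b^i_sa^{ij}_sf_s(X^j_s)F_{s+1}].$$
Inserting this in (3.1) gives $I_{s+1}-I_s=\mathbb E[\gamma^i_s\mu^i_s(f_s)F]$. Sum over $s$. For a general $f$, apply the result to $f-\rho_n(f)$. ∎

### 3.2 Entropic propagation of chaos

Put $H_k=\mathcal H(P^k_n\mid\rho_n^{\otimes k})$ and $H_0=0$.

**Proposition 3.2.** *For $1\le k\le N$, we have $H_k-H_{k-1}\le Ck\Lambda/N^2$.*

*Proof.* Let $I=\{1,\dots,k-1\}$, and let $\rho_n+\xi$ be the conditional density of $X^k_n$ given $X^I_n$. By the chain rule, (2.2) and (2.6),
$$H_k-H_{k-1}\le C\int\rho_0(x)\,\mathbb E\Psi\big(\xi(x)/\rho_0(x)\big)\,dx. \tag{3.2}$$
By exchangeability and Proposition 3.1, $\xi=\mathbb E[\Xi^i\mid X^I_n]$ for every $i\ge k$.

We first record the effect of resampling $\omega_j$, marking the new values with primes. Only calls made by labels in $\mathcal C_j$ can change. So $\chi^l_s$ and $a^{il}_s$ are unchanged for $l\notin\mathcal D_j\cup\mathcal D_j'$. Also, $\rho^N_s(G)$ changes by at most $|\mathcal C_j|/N$. With $\zeta^j_s=\sum_{l\in\mathcal D_j}\delta_{X^l_s}$, it follows that
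$$|\mu^i_s-(\mu^i_s)'|\le\frac2N\big(\zeta^j_s+(\zeta^j_s)'\big),\qquad\sum_i|\gamma^i_s-(\gamma^i_s)'|\le C\tau\big(|\mathcal D_j|+|\mathcal D'_j|\big). \tag{3.3}$$

*Case $k\le N/2$.* Fix $x\in\square$ and let
$$F=\frac1{N-k+1}\sum_{i\ge k}\frac{\Xi^i(x)}{\rho_0(x)}.$$
We have $\mu^i_s\le2\rho^N_s$ and $|\mathcal D'_j|\rho^N_s\le|\mathcal D'_j|(\rho^N_s)'+\zeta^j_s$. In addition, $\nu|\bar Q_s|\le C(\nu+\nu(E)\rho_0)K_{u_s}$ for every positive measure $\nu$. Hence (3.3) gives $|F-F^{(j)}|\le C(Y_j+Y_j')$, where
$$Y_j=\frac{|\mathcal D_j|}{N\rho_0(x)}\sum_s\tau\,\nu^j_sK_{u_s}(x),\qquad\nu^j_s=\frac13\Big(\frac{\zeta^j_s}{|\mathcal D_j|}+\rho^N_s+\rho_0\Big).$$

The event $\{j\in\mathcal B_I\}$ is determined by $\mathcal C_j$, and $(\mathcal C_j,Y_j')$ has the same law as $(\mathcal C_j,Y_j)$. Jensen's inequality, Lemma 2.4 and (2.7) therefore give
$$\mathbb E\Psi\big(\mathbb E[F\mid X^I_n]-\mathbb EF\big)\le C\,\mathbb E\sum_{j\in\mathcal B_I}\Psi(Y_j)\le Ck\,\mathbb E\big[|\mathcal C_1|\Psi(Y_1)\big].$$
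By Lemma 2.3, $\mathbb E[|\mathcal D_1|^3\nu^1_s]\le C\rho_0$. So Lemma 2.2, with $w=|\mathcal D_1|^3$, bounds the right side by $Ck\lambda_\square/(N^2\rho_0(x))$.

Moreover, $\mathbb EF=(P^1_n-\rho_n)(x)/\rho_0(x)=O(1/N)$ by Lemma 2.5(b). Integrating in (3.2) and using (2.3) proves the claim.

*Case $k>N/2$.* Drop the superscript $i=k$. By Jensen's inequality, it suffices to show that
$$\int\rho_0\,\mathbb E\Psi(\Xi/\rho_0)\,dx\le C\Lambda/N. \tag{3.4}$$

Let $\tilde\mu_s=\mu_s-\mathbb E\mu_s$. Apply Lemma 2.4 with all labels revealed, together with (3.3) and Lemma 2.3. For bounded $f$ this gives
$$\mathbb E|\tilde\mu_s(f)|^r\le CN^{1-r}\rho_0(|f|^r),\qquad r\in\{p,2\}. \tag{3.5}$$

To treat the mean, note that for $j\ne i$
$$\mathbb E[a^{ij}_s\mid X_s]=\prod_{l\le j,\ l\ne i}\Big(1-\frac{\beta(X^l_s)}{N\rho^N_s(G)+\beta(X^j_s)}\Big).$$
This changes by $O(1/N)$ when one particle moves. By Lemma 2.5(a,b), $\mathbb E\mu_s$ is a constant multiple of $\rho_s$ plus $O(\rho_0/N)$. Since $\rho_s\bar Q_s=0$,
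$$\Xi=\sum_s\gamma_s\tilde\mu_s\bar Q_s+O(\rho_0/N).$$
The error contributes $O(N^{-2})$ to (3.4).

Fix a cube $\square$, let $\square^*$ be its $1$-neighbourhood, and put $\nu_s=\mathbf 1_{\square^*}\tilde\mu_s$. On $\square$ we split the main term as $\Xi_1+\Xi_2+\Xi_3$, where
$$\Xi_1=\sum_s\gamma_s\big(\tilde\mu_s\bar Q_s-\nu_sQ_s\big),\qquad\Xi_2=\sum_{u_s<\ell_\square}\gamma_s\nu_sQ_s,\qquad\Xi_3=\sum_{u_s\ge\ell_\square}\gamma_s\nu_sQ_s .$$

For $x\in\square$, the function $y\mapsto\bar Q_s(y,x)-\mathbf 1_{\square^*}(y)Q_s(y,x)$ is bounded by $C$ and has $L^1(\rho_0)$ norm at most $C\rho_0(x)$. So (3.5) and Minkowski's inequality give
$$\rho_0\,\mathbb E\Psi(\Xi_1/\rho_0)\le\frac CN\min_{r\in\{p,2\}}N_\square^{2-r}\le \frac{C\lambda_\square}N .$$
The bound $C\lambda_\square/N$ for $\Xi_2$ follows in the same way from (2.4), since $\rho_0(Q_s(\cdot,x)^p)\le C\rho_0(x)u_s^{-d(p-1)/2}$.

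For $\Xi_3$, Minkowski's inequality would lose a logarithm when $d=4$. We use instead the bilinear forms
$$\langle\nu,\nu'\rangle_m=\iint Q^m(y,y')G(y')\,\nu(dy)\,\nu'(dy').$$
Their kernels are inner products $(\varphi_y,\varphi_{y'})_{L^2(E)}$. We can take $\varphi_y=Q^a(y,\cdot)\sqrt G$ if $m=2a$, and $\varphi_y=(Q^aGK_{\tau/2})(y,\cdot)$ if $m=2a+1$. Applying (3.5) with $r=2$ to the coordinates of $\varphi_y$ in an orthonormal basis gives
$$\mathbb E\langle\nu_s,\nu_s\rangle_m\le C\rho_0(\square)(m\tau)^{-d/2}/N .$$
Since $Q^m(y,y')G(y')$ is symmetric,
$$\int_EG\,\Xi_3^2\,dx=\sum_{u_s,u_{s'}\ge\ell_\square}\gamma_s\gamma_{s'}\langle\nu_s,\nu_{s'}\rangle_{2n-s-s'} .$$
Use $\gamma_s\le C\tau$ and the Cauchy–Schwarz inequality in each form. By (2.4),
$$\int_\square\rho_0\,\mathbb E\Psi(\Xi_3/\rho_0)\,dx\le\frac CN\sum_{u,v\ge\ell_\square}\tau^2(u+v)^{-d/2}\le\frac{C\lambda_\square}N.$$
Summing over the cubes gives (3.4). ∎

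## 4 Lower bound and proof of the main theorem

### 4.1 A statistic that counts relatives

Let $\phi_\square$ be the indicator of the left half of $\square$. Define the positive semidefinite kernels
$$g_\square(x,x')=\phi_\square(x)\phi_\square(x')+\mathbf 1_\square(x)\mathbf 1_\square(x')\sum_{v\ge\ell_\square}\tau K_v(x,x'),\qquad g=\sum_{\square\text{ populated}}\frac{g_\square}{\rho_0(\square)}.$$
Let $h(x,x')=\big((\delta_x-\rho_n)\otimes(\delta_{x'}-\rho_n)\big)(g)$, so that $h$ has $\rho_n$-mean zero in each variable. By (2.2) and Lemma 2.1,
$$|h-g|\le C,\qquad|h|\le CN,\qquad\sup_x\rho_0(|h(x,\cdot)|)\le C,\qquad\rho_0^{\otimes2}(h^2)\le C\Lambda. \tag{4.1}$$

**Proposition 4.1.** *With $h_{ij}=h(X^i_n,X^j_n)$,*
$$\mathbb Eh_{12}\ge\frac{c\Lambda}N,\qquad\mathbb Eh_{12}^2\le C\Lambda,\qquad|\mathbb Eh_{12}h_{13}|\le\frac{C\Lambda}N,\qquad|\mathrm{Cov}(h_{12},h_{34})|\le\frac{C\Lambda}{N^2}.$$
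*The second and third bounds also hold if $X^1_n$ is replaced by an independent sample from $\rho_n$.*

### 4.2 Expansion over collisions

Take $k\le4$ independent ordered trees rooted at level $n$. Each vertex above level $0$ has $1+R$ children and carries its own Gaussian and uniform variables. Each leaf carries a sample from $\rho_0$. A *line* is a maximal chain in which each vertex is the first child of the previous one. Let $L$ be the total number of lines. All its moments are bounded, as in Lemma 2.3.

Give the root lines the labels $1,\dots,k$, and give the other lines independent uniform labels. Let $\pi$ be the partition of the lines by label. Proceed downwards, starting with the roots as kept vertices. Among the children of kept vertices, keep the first one in each block of $\pi$ and identify the others in that block with it.

This generates the part of $\Gamma$ reached from $k$ particles, with the correct law. Let $Y_\pi=(Y^1_\pi,\dots,Y^k_\pi)$ be the positions computed at the roots, and put $e(\pi)=L-|\pi|$. Counting the labellings that give each partition, we obtain
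$$\mathbb EF(X^1_n,\dots,X^k_n)=\mathbb E\sum_\pi N^{-e(\pi)}\kappa_\pi F(Y_\pi),\qquad\kappa_\pi=\prod_{a=k}^{|\pi|-1}\Big(1-\frac aN\Big). \tag{4.2}$$
The sum runs over partitions that separate the roots.

For the discrete partition $\pi_0$, the variable $Y^i_{\pi_0}$ depends only on tree $i$. It has law $\rho_n$, by induction on the level. With $\Sigma=\sum_{a=k}^{L-1}a$, we have
$$0\le\kappa_\pi\le1,\qquad1-\kappa_\pi\le L^2/N,\qquad|\kappa_{\pi_0}-1+\Sigma/N|\le L^4/N^2. \tag{4.3}$$
There are at most $L^{2e}$ partitions with $e(\pi)=e$, and $\mathbb P(e(\pi)\ge4)\le\mathbb EL^8/N^4$. All our integrands are $O(N^2)$. So the terms with $e\ge4$ contribute $O(N^{-2})$ and can be ignored.

Fix $\pi$ with $e(\pi)\le3$, and let $\mathbb E'$ denote expectation given the shapes of the trees. Two trees are *linked* if some block meets both. Different connected components of trees give independent outputs. There are at most three identifications, and a path is determined by its leaf and the identifications it uses. Hence each $Y^i_\pi$ has conditional density at most $CL\rho_0$. By (4.1):

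**(A)** If tree $i$ is isolated, integrating out $Y^i_\pi$ replaces a factor $|h(Y^i_\pi,\cdot)|$ by at most $CL$.

**(B)** If trees $i$ and $j$ lie in different components, then $\mathbb E'h(Y^i_\pi,Y^j_\pi)^2\le CL^2\Lambda$.

Let $u^*=u_s$, where $s$ is the latest step at which the forest branches, and let $u^*=n\tau$ if it never branches. The last $u^*/\tau$ Gaussian increments of a root affect no selection and no other root. Put
$$W(u)=\sum_{\square\text{ populated}}\Big(1+\sum_{v\ge\ell_\square}\tau(u+v)^{-d/2}\Big).$$
Integrating out these increments for root $i$, and then using the density bound for root $j$, gives:

**(C)** For $i\ne j$, we have $\mathbb E'|h(Y^i_\pi,Y^j_\pi)|\le CL\,W(u^*)$.

The moment recursion of Lemma 2.3 gives $\mathbb E[L^a;u^*=u]\le C_a\tau$ for $u<n\tau$. By (2.4), $\sum_u\tau W(u)\le C\Lambda$. Since $W$ decreases and $n\tau\ge t_0$, also $W(n\tau)\le C\Lambda$. Consequently,
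$$\mathbb E[L^aW(u^*)]\le C_a\Lambda\qquad\text{for every }a. \tag{4.4}$$

*Proof of Proposition 4.1.* **Second and third bounds.** For $F=h_{12}^2$, the term $e=0$ is $O(\Lambda)$. For $e\ge1$, use $h^2\le CN|h|$, (C) and (4.4).

For $F=h_{12}h_{13}$, we have $\mathbb EF(Y_{\pi_0})=0$. If $e\le1$, some tree is isolated. When it is tree $1$, use (B) and Cauchy–Schwarz. Otherwise use (A) and (C). In view of (4.3), these terms total $O(\Lambda/N)$. For $e\ge2$, bound one factor by $CN$ and use (C), which gives $O(\Lambda/N)$ again.

If $X^1_n$ is replaced by an independent sample, expand only over the remaining roots. Then (B) applies to every term and gives the same bounds.

**Fourth bound.** With two roots, (4.2)–(4.4) give
$$\mathbb Eh_{12}=\frac{\mathcal S(h)}N+O\Big(\frac\Lambda{N^2}\Big),\qquad\mathcal S(h):=\mathbb E\Big[\sum_{e(\pi)=1}h(Y_\pi)-\Sigma\,h(Y_{\pi_0})\Big].$$
Let $\mathfrak m$ be the part of $\mathcal S(h)$ coming from partitions that link the two trees. By (C), $|\mathfrak m|\le C\Lambda$. By (A), $\mathcal S(h)=\mathfrak m+O(1)$. Since $\Lambda\le CN$,
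$$(\mathbb Eh_{12})^2=\frac{\mathfrak m^2}{N^2}+O\Big(\frac{\Lambda}{N^2}\Big).$$

Now take $F=h_{12}h_{34}$. We distinguish four groups of partitions.

- *$e\le1$.* Some tree is isolated. By (A), (C) and (4.3), we may replace $\kappa_{\pi_0}$ by $1-\Sigma/N$ and the other $\kappa_\pi$ by $1$, with error $O(\Lambda/N^2)$. What remains has mean zero. Indeed, $\Sigma$ is a quadratic polynomial in the numbers of lines of the four trees, and a partition with $e=1$ involves at most two trees. Every resulting term thus leaves one tree untouched. The output of that tree is independent of the rest and has law $\rho_n$.
- *$e=2$, with links $\{1,2\}$ and $\{3,4\}$.* With $\kappa_\pi$ replaced by $1$, these terms sum to $\mathfrak m^2/N^2$ by independence. The replacement costs $O(\Lambda/N^2)$, by (4.3), (C) and $|h|\le CN$.
- *Other partitions with $e=2$.* If some tree is isolated, use (A) and (C). Otherwise the links are $\{1,3\},\{2,4\}$ or $\{1,4\},\{2,3\}$, and we use (B) and Cauchy–Schwarz. The total is $O(\Lambda/N^2)$.
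- *$e=3$.* The bound $|h|\le CN$ and (C) give $O(\Lambda/N^2)$.

Subtracting $(\mathbb Eh_{12})^2$ proves the covariance bound.

**First bound.** It remains to show that $\mathcal S(h)\ge c\Lambda$. The functional $\mathcal S$ is integration against a finite signed measure that does not depend on $N$. We can therefore identify it by letting $N\to\infty$, with $\tau$, $n$ and the test function fixed.

For bounded $f$ with $\rho_s(f)=0$, let $\mathcal S_s(f)=\lim_NN\,\mathbb E[f(X^1_s)f(X^2_s)]$. The limit exists by (4.2), and $\mathcal S_0=0$. If $\rho_{s+1}(f)=0$ and $y_i$ denotes the right side of (2.1), conditional independence gives
$$(N-1)\,\mathbb E[f(X^1_{s+1})f(X^2_{s+1})]=N\,\mathbb E\Big[\frac{\rho^N_s(Qf)^2}{\rho^N_s(G)^2}\Big]-\mathbb Ey_1^2 .$$
Put $Z_s=\rho_s(G)$. Lemma 2.5(c) allows us to pass to the limit, which yields
$$\mathcal S_{s+1}(f)=Z_s^{-2}\mathcal S_s(Qf)+(Z_s^{-2}-1)\,\rho_s\big((Qf)^2\big).$$
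Iterating, polarizing and applying the monotone class theorem, we obtain
$$\mathcal S(h)=\sum_{s<n}w_s\int\|\bar Q_s(y,\cdot)\|_g^2\,\rho_s(dy),\qquad w_s=(Z_s^{-2}-1)\prod_{s<s'<n}Z_{s'}^{-2}, \tag{4.5}$$
where $\|\nu\|_g^2=\nu^{\otimes2}(g)$.

Since $V$ is not almost everywhere zero, $w_s\ge\rho_s(\beta)\ge c\tau$. Each $g_\square$ is positive semidefinite, so by (2.2)
$$\mathcal S(h)\ge c\sum_{\square\text{ populated}}\mathcal S_\square,\qquad\mathcal S_\square=\sum_s\tau\int_\square\|\bar Q_s(y,\cdot)\|^2_{g_\square}\,dy .$$
We bound $\mathcal S_\square$ from below in two ways.

First, for $y\in\square$, the measure $Q_s(y,\cdot)$ gives mass at least $c$ to the points of $\square$ within distance $\sqrt{u_s}$ of $y$. Between such points, $K_v\ge cv^{-d/2}$ for $v\ge u_s$. As $\|\rho_n\|_{g_\square}^2\le C$, it follows that
$$\|\bar Q_s(y,\cdot)\|^2_{g_\square}\ge c\sum_{v\ge u_s\vee\ell_\square}\tau v^{-d/2}-C .$$
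Summing over $s$ and using (2.5) gives $\mathcal S_\square\ge c\lambda_\square-C$.

Second, the variance of $K_u\phi_\square$ under Lebesgue measure on $\square$ is continuous in $u\in[0,2]$ and does not depend on the cube. It is positive at $u=0$. It is also positive for $u>0$, since $K_u\phi_\square$ is then real-analytic and nonconstant. So it is at least $c$. Moreover,
$$\bar Q_s\phi_\square=G\cdot\big(K_{u_s}\phi_\square-\rho_n(\phi_\square)+O(u_s-\tau)\big).$$
Thus $\int_\square(\bar Q_s\phi_\square)^2\,dy\ge c$ whenever $u_s-\tau\le\varepsilon$, for a small constant $\varepsilon>0$. These steps have total length at least $\varepsilon\wedge t_0$, so $\mathcal S_\square\ge c$.

The two bounds together give $\mathcal S_\square\ge c\lambda_\square$, and hence $\mathcal S(h)\ge c\Lambda$. ∎

### 4.3 Proof of Theorem 1.2

Summing Proposition 3.2 gives the upper bound in (1.1). The upper bound in (1.2) then follows from the Bretagnolle–Huber inequality $d_{\rm TV}^2\le1-e^{-\mathcal H}$.

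For probability measures $P,P'$ and a function $\psi$ with $P'(\psi)=0$, Cauchy–Schwarz and the standard comparisons for the Hellinger distance give
$$\frac{P(\psi)^2}{2P(\psi^2)+2P'(\psi^2)}\le\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\min\{\mathcal H(P\mid P'),\,2d_{\rm TV}(P,P')\}. \tag{4.6}$$

Take $P=P^k_n$, $P'=\rho_n\otimes P^{k-1}_n$ and $\psi=\sum_{j=2}^kh(x^1,x^j)$. By Proposition 4.1,
$$P(\psi)\ge c(k-1)\Lambda/N,\qquad P(\psi^2)+P'(\psi^2)\le C(k-1)\Lambda .$$
Hence $H_k-H_{k-1}=\mathcal H(P\mid P')\ge c(k-1)\Lambda/N^2$. Summing over $k$ gives the lower bound in (1.1).

Finally, take $P=P^k_n$, $P'=\rho_n^{\otimes k}$ and $\psi=\sum_{i<j\le k}h(x^i,x^j)$. Then $P'(\psi)=0$ and $P(\psi)\ge ck^2\Lambda/N$. Under either law, the variance of $\psi$ is at most
$$C\big(k^2\Lambda+k^3\Lambda/N+k^4\Lambda/N^2\big)\le Ck^2\Lambda .$$
So (4.6) gives $d_{\rm TV}\ge c(1\wedge\delta)$. Chebyshev's inequality, applied to the event $\{\psi\ge P(\psi)/2\}$ under both laws, gives $d_{\rm TV}\ge1-C/\delta$. ∎
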